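# On Learning Low-Rank Distributions at the Optimal Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a joint distribution of rank $r$ on alphabets of size $K$ to total variation error $\epsilon$ requires order $rK/\epsilon^2$ samples. The best known polynomial-time method, due to Jain and Orlitsky, uses order $(rK/\epsilon^2)\log^2(r/\epsilon)$. We close this gap. Our estimator is a truncated singular value decomposition (SVD) whose row and column weights are learned from the singular vectors themselves. Its guarantee is deterministic and requires only that the sampling error be small in cut norm. The same method attains the optimal rate for every pair of marginals without large atoms, and learns low-rank Markov chains with no mixing assumption. It also learns low-rank distributions of $d$ variables from order $K^{d/2}$ samples, with no incoherence or conditioning assumption.

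## I. Introduction

Words and their contexts, customers and their purchases, and successive states of a large system are all described by joint distributions with far more entries than there are samples. Such distributions can be learned when the dependence passes through a few latent factors, so that the matrix of probabilities has small rank. A $K\times K$ matrix of rank $r$ has order $rK$ parameters, which suggests that order $rK/\epsilon^2$ samples should give total variation error $\epsilon$.

Whether an efficient algorithm achieves this has remained open. Huang, Kakade, Kong, and Valiant [1] obtained a sample size linear in $K$ for fixed rank, under further conditions on the model. Jain and Orlitsky [2] treated all rank-$r$ distributions. They showed that $\Omega(rK/\epsilon^2)$ samples are necessary, and that $O\big((rK/\epsilon^2)\log^2(r/\epsilon)\big)$ suffice in polynomial time. The rank-adaptive estimator of Chhor, Klopp, and Tsybakov [3] is likewise optimal only up to logarithmic factors. We show that the lower bound is attained in polynomial time.

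The sections and their contributions are the following.

*Section II:* We describe modal decompositions with respect to arbitrary weights, and relate the choice of weights to the cut norm.

*Section III:* We give an algorithm that learns the weights. From any matrix $A$ it produces $\hat A$ whose $\ell_1$ distance to *every* rank-$r$ matrix $M$ is at most $35\sqrt r$ times the cut norm of $A-M$.

*Section IV:* We deduce that the sample complexity is $\Theta(rK/\epsilon^2)$, with or without a polynomial time constraint. We also obtain matching upper and lower bounds in terms of the marginals.

*Section V:* We obtain the same rate for conditional distributions with adaptively chosen inputs, for Markov chains, and for random graphs.

*Section VI:* We treat distributions of $d$ variables. For three variables, the dependence on the alphabet size falls from the $K^2$ given by matrix methods to $K^{3/2}$.

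Section VII records what remains open, and the proofs are in the appendices. Logarithms are natural, and constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We count arithmetic operations and treat the SVD as a polynomial-time primitive.

## II. Modal Decompositions with General Weights

Let $\mathcal X$ and $\mathcal Y$ be finite alphabets, and let $K=\max\{|\mathcal X|,|\mathcal Y|\}$. For a real matrix $A$ indexed by $\mathcal X\times\mathcal Y$, write

$$
\|A\|_1=\sum_{x,y}|A(x,y)|,\qquad \|A\|_\square=\max_{f\in\{\pm1\}^{\mathcal X},\ g\in\{\pm1\}^{\mathcal Y}} f^{\mathsf T}Ag .
$$

We call the second quantity the cut norm. It satisfies $\|A\|_\square\le\|A\|_1$. For a distribution $p$, write $|f|_p^2=\sum_x p(x)f(x)^2$.

Given strictly positive distributions $p$ on $\mathcal X$ and $q$ on $\mathcal Y$, the SVD of the matrix with entries $A(x,y)/\sqrt{p(x)q(y)}$ yields

$$
A(x,y)=p(x)\,q(y)\sum_{i\ge1}\sigma_i\, f_i(x)\,g_i(y),\qquad \sigma_1\ge\sigma_2\ge\dots\ge0. \tag{1}
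$$

The $f_i$ are orthonormal in $L^2(p)$, the $g_i$ are orthonormal in $L^2(q)$, and $f_i^{\mathsf T}Ag_j=\sigma_i\mathbb 1\{i=j\}$. We call (1) the *modal decomposition of $A$ with weights $(p,q)$*.

When $A$ is a joint distribution and the weights are its marginals, (1) is the expansion of Hirschfeld [4]. That case is developed by Huang, Makur, Wornell, and Zheng [5], whose terminology we use. In Section VI we need the fact that $\sigma_1=1$ in that case [5, Proposition 1].

For sparse data the empirical marginals are poor weights. Suppose the distribution is uniform on $K\times K$ pairs and the sample size is a fixed multiple of $K$. Then order $K$ samples share neither a row nor a column with any other sample, and each contributes a mode with $\sigma_i=1$. Earlier methods suppress such modes by inflating the weights or removing offending rows [2], [6]. We treat the weights as free variables.

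**Definition 1.** A matrix $A$ is *$\tau$-bounded with weights $(p,q)$*, for distributions $p$ and $q$, if

$$
|f^{\mathsf T}Ag|\le\tau\,|f|_p\,|g|_q\qquad\text{for all real } f,g.
$$

It is *$\tau$-bounded* if this holds for some weights.

For example, what remains of (1) after its first $s$ terms are removed is $\sigma_{s+1}$-bounded. The factorization form of Grothendieck's theorem, with Krivine's bound on the constant, shows that good weights always exist; see [7].

**Fact 2 (Grothendieck).** *Every real matrix $A$ is $1.79\|A\|_\square$-bounded.*

We use two standard properties of this notion, which are verified in Appendix A.

**Lemma 3.** *(a) If $A_1$ is $\tau_1$-bounded and $A_2$ is $\tau_2$-bounded, then $A_1\pm A_2$ is $(\tau_1+\tau_2)$-bounded. (b) If $A$ is $\tau$-bounded and has rank at most $s$, then $\|A\|_1\le\sqrt s\,\tau$.*

Thus two low-rank matrices that are close in cut norm are close in $\ell_1$. This is useful because sampling errors are small in cut norm even for sparse data, as Guédon and Vershynin [8] exploited for community detection.

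The difficulty is computational. The weights in Fact 2 can be computed for a known matrix [9], but we need them for the error $A-M$, where $M$ is the unknown low-rank matrix.

## III. Learning the Weights

The following procedure repeatedly moves weight toward the symbols on which the leading modes are large.

> **Algorithm 1.** *Input:* a matrix $A$ and an integer $r\ge1$.
>
> 1. Set $m=2r+1$. If $m>\min\{|\mathcal X|,|\mathcal Y|\}$, return $\hat A=A$ and $\hat\sigma=0$.
> 2. Set $\eta=m/(4K)$ and $T=\lceil\eta^{-1}\log K\rceil$. Let $p_0,q_0$ be uniform.
> 3. For $t=0,\dots,T-1$, compute (1) with weights $(p_t,q_t)$, and set
> $$\ell_t(x)=\frac1m\sum_{i\le m}f_i(x)^2,\qquad p_{t+1}(x)=(1-\eta)\,p_t(x)+\frac\eta2\Big(p_t(x)\ell_t(x)+\frac1{|\mathcal X|}\Big),$$
> $$\ell'_t(y)=\frac1m\sum_{i\le m}g_i(y)^2,\qquad q_{t+1}(y)=(1-\eta)\,q_t(y)+\frac\eta2\Big(q_t(y)\ell'_t(y)+\frac1{|\mathcal Y|}\Big).$$
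> 4. Select the iteration with the smallest $\sigma_m$. Return this value as $\hat\sigma$, and the first $2r$ terms of its decomposition as $\hat A$.

The algorithm is deterministic and computes $O((K/r)\log K)$ SVDs. The modes of a single iteration may concentrate on a few symbols, but on average over the iterations they are uniformly bounded.

**Lemma 4.** *For every $x$ and $y$,*

$$
\frac1T\sum_{t<T}\ell_t(x)\le\frac{24}5,\qquad \frac1T\sum_{t<T}\ell'_t(y)\le\frac{24}5 .
$$

Hence the modes have bounded average norm under any weights, including the unknown weights that Fact 2 assigns to $A-M$. A rank-$r$ matrix can account for only $r$ of the $2r+1$ modes, so the others must come from $A-M$ and must be weak. This leads to our central result.

**Proposition 5.** *The output of Algorithm 1 has rank at most $2r$, and $A-\hat A$ is $\hat\sigma$-bounded. For every matrix $M$ of rank at most $r$, we have $\hat\sigma\le18\|A-M\|_\square$, the matrix $\hat A-M$ is $20\|A-M\|_\square$-bounded, and*

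$$
\|\hat A-M\|_1\le35\sqrt r\,\|A-M\|_\square . \tag{2}
$$

Since $\hat\sigma$ is observable, a bound on the noise can replace knowledge of the rank.

**Corollary 6.** *Given $\zeta\ge0$, run Algorithm 1 with rank parameter $1,2,\dots$ until $\hat\sigma\le18\zeta$. For every $r\ge1$ and every $M$ of rank at most $r$ with $\|A-M\|_\square\le\zeta$, the final output satisfies $\|\hat A-M\|_1\le35\sqrt r\,\zeta$.*

All three statements are proved in Appendix B.

The algorithm has several relatives. Zhang [10] proposed, as a heuristic, learning a diagonal regularizer from localized eigenvectors. Mohanty, Raghavendra, and Wu [11] delete vertices on which outlying eigenvectors are large, to obtain robust community detection. The telescoping argument for Lemma 4 resembles the analysis of the John ellipsoid iteration by Cohen, Cousins, Lee, and Yang [12].

## IV. Sample Complexity of Low-Rank Distributions

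### A. The Sampling Error in Cut Norm

To apply (2) we need only second moments of the data. Let $e_x$ denote a standard basis vector. The proofs for this section are in Appendix C.

**Lemma 7.** *Let $(w_i,X_i,Y_i)$ be finitely many independent triples with values in $\mathbb R\times\mathcal X\times\mathcal Y$ and $\mathbb E w_i^2<\infty$. Then $A=\sum_i w_i\,e_{X_i}e_{Y_i}^{\mathsf T}$ satisfies*

$$
\mathbb E\|A-\mathbb EA\|_\square\le2\sum_x\Big(\sum_i\mathbb E\big[w_i^2\mathbb 1\{X_i=x\}\big]\Big)^{1/2}+2\sum_y\Big(\sum_i\mathbb E\big[w_i^2\mathbb 1\{Y_i=y\}\big]\Big)^{1/2}.
$$

### B. The Minimax Rate

To turn a real array $B$ into a distribution, let $\mathcal N(B)=B_+/\|B_+\|_1$, where $B_+$ is the entrywise positive part. If $B_+=0$, let $\mathcal N(B)$ be any distribution. For every distribution $P$,

$$
\|\mathcal N(B)-P\|_1\le\big|1-\|B_+\|_1\big|+\|B_+-P\|_1\le2\|B-P\|_1 . \tag{3}
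$$

**Proposition 8.** *Let $P$ be a distribution on $\mathcal X\times\mathcal Y$ of rank at most $r$. Let $A$ be the empirical distribution of $n$ independent samples, and let $\hat P=\mathcal N(\hat A)$. Then*

$$
\mathbb E\|\hat P-P\|_1\le280\sqrt{rK/n},
$$

*and with probability at least $1-\delta$,*

$$
\|\hat P-P\|_1\le70\sqrt{r/n}\,\Big(4\sqrt K+\sqrt{2\log(1/\delta)}\Big).
$$

*The second bound is also attainable in polynomial time without knowledge of $r$. For an arbitrary distribution $P$, both bounds hold for $\hat P$ after adding $72\sqrt r\,\min_{\operatorname{rank}M\le r}\|P-M\|_1$.*

No lower bound on the marginals or the singular values is assumed, and $P$ need not have a nonnegative factorization of rank $r$.

### C. Rates for Given Marginals

When most symbols are rare, the alphabet size overstates the difficulty of the problem. For a distribution $\mu$, define

$$
\Psi_n(\mu)=\sum_x\min\Big\{\mu(x),\ \sqrt{r\mu(x)/n}\Big\}.
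$$

**Proposition 9.** *Let $P$ have rank at most $r$, on finite or countable alphabets. There is an estimator that uses $2n$ samples, runs in time polynomial in $n$, does not know the marginals $P_X,P_Y$, and satisfies*

$$
\mathbb E\|\hat P-P\|_1\le142\,\big[\Psi_n(P_X)+\Psi_n(P_Y)\big].
$$

For example, power-law marginals with a fixed exponent $\alpha\in(1,2)$ give error of order $(r/n)^{1-1/\alpha}$, even on infinite alphabets. The bound is tight whenever the marginals have no large atoms.

**Proposition 10.** *Let $r\ge2$, and let $\mu,\nu$ be distributions on finite alphabets with all probabilities at most $1/r$. For every estimator based on $n$ samples, there is a mixture $P$ of $r$ product distributions, with $P_X\le2\mu$ and $P_Y\le2\nu$, such that*

$$
\mathbb E\|\hat P-P\|_1\ge\tfrac1{48}\big[\Psi_n(\mu)+\Psi_n(\nu)\big].
$$

For uniform $\mu$ and $\nu$ the right side is at least $\frac1{48}\min\{1,\sqrt{rK/n}\}$, which recovers the lower bound of [2]. Together with Proposition 8, this answers the question of the introduction.

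**Corollary 11.** *Let $2\le r\le\min\{|\mathcal X|,|\mathcal Y|\}$ and $0<\epsilon<1/48$. The number of samples needed to learn every distribution of rank at most $r$ to expected $\ell_1$ error $\epsilon$ is $\Theta(rK/\epsilon^2)$, both for unrestricted and for polynomial-time estimators.*

## V. Other Sampling Models

### A. Conditional Distributions and Markov Chains

Because (2) holds for all $M$ at once, the target matrix may depend on the data. This allows arbitrary dependence among the inputs, as we show in Appendix D.

**Proposition 12.** *Let $W(y|x)$ be a conditional distribution of rank at most $r$. Suppose that for $t=1,\dots,n$, the law of $Y_t$ given $X_1,Y_1,\dots,X_{t-1},Y_{t-1},X_t$ is $W(\cdot|X_t)$. Let $N(x)$ be the number of $t$ with $X_t=x$. A polynomial-time estimator $\hat W$ satisfies, with probability at least $1-\delta$,*

$$
\sum_x\frac{N(x)}n\,\big\|\hat W(\cdot|x)-W(\cdot|x)\big\|_1\le70\sqrt{\frac{r\,\big(3K+2\log(1/\delta)\big)}n}.
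$$

Deterministic inputs give topic models with arbitrary document lengths. Taking $X_t$ to be a state-action pair gives transition estimation under any exploration policy.

Taking $Y_t=X_{t+1}$ gives a single trajectory of a Markov chain. For that problem, Zhang and Wang [13] bound the unweighted average error over rows by $\sqrt{rK/n}$ times factors involving the mixing time, the extreme stationary probabilities, and $\log n$. Our bound weights each row by its frequency in the trajectory. It has none of these factors, and the chain need not be irreducible.

### B. Count Matrices and Random Graphs

**Corollary 13.** *Let $A$ have independent entries with mean $M\ge0$ and $\operatorname{var}A(x,y)\le M(x,y)$. If $M$ has rank at most $r$ and $n=\|M\|_1>0$, then*

$$
\mathbb E\|\hat A-M\|_1/n\le140\sqrt{rK/n}.
$$

*Proof.* Apply Lemma 7 with one triple for each centered entry. By the Cauchy–Schwarz inequality, $\mathbb E\|A-M\|_\square\le4\sqrt{Kn}$. Now use (2). ∎

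This removes the logarithmic factor for the Poisson, Bernoulli, binomial, and collaborative filtering models of [2] as well. Undirected random graphs are covered with twice the constant, by splitting $A-M$ into two triangular parts.

## VI. Distributions of More Than Two Variables

A distribution on $\{1,\dots,K\}^d$ has rank at most $r$ if it is a sum of $r$ real product tensors. Every mixture of $r$ product distributions is an example. Dividing the variables into two groups and applying Proposition 8 learns such a distribution from $O(rK^{\lceil d/2\rceil}/\epsilon^2)$ samples. For odd $d$ the exponent can be lowered.

**Proposition 14.** *There is an absolute constant $C$ with the following property. Let $d\ge3$ be odd, $0<\epsilon<1$, and $K\ge Cr^8/\epsilon^6$. Every distribution of rank at most $r$ on $\{1,\dots,K\}^d$ can be learned to expected $\ell_1$ error $\epsilon$ from*

$$
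O\big(r^{5/2}K^{d/2}/\epsilon^2\big)
$$

*samples, in time polynomial in $K^d$.*

The proof, in Appendix E, pairs samples that agree in all coordinates but one. Such pairings are standard in tensor completion, where the same exponent is known, with logarithmic factors, under boundedness or incoherence assumptions [14], [15]. Proposition 5 and the symbol-splitting technique of Diakonikolas and Kane [16] let us dispense with those assumptions.

There is evidence that efficient algorithms cannot improve the exponent $d/2$. For a hidden balanced sign function $s$, the distribution $K^{-d}\big(1+\frac12\prod_i s(x_i)\big)$ has rank two. Distinguishing it from the uniform distribution is a planted noisy parity problem, and statistical algorithms for such problems need order $K^{d/2}$ samples up to logarithmic factors [17].

## VII. Concluding Remarks

With learned weights, a truncated SVD attains the minimax rate for low-rank distributions in total variation. Several refinements remain open.

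Our estimator is improper: it has rank up to $2r$, and taking the positive part can increase the rank further. Misspecification is amplified by a factor of order $\sqrt r$, and we do not know the best factor attainable efficiently. We make no claim that the dependence on $r$ in Proposition 14 is optimal. Finally, our arguments do not give optimal rates in Hellinger distance or Kullback–Leibler divergence, whose local weights $1/P(x,y)$ are not of product form.

## Appendix A. Proof for Section II

### Proof of Lemma 3

(a) We may assume $\tau=\tau_1+\tau_2>0$. Let $(p_i,q_i)$ be weights for $A_i$, and put $p=(\tau_1p_1+\tau_2p_2)/\tau$ and $q=(\tau_1q_1+\tau_2q_2)/\tau$. The Cauchy–Schwarz inequality gives

$$
|f^{\mathsf T}(A_1\pm A_2)g|\le\tau_1|f|_{p_1}|g|_{q_1}+\tau_2|f|_{p_2}|g|_{q_2}\le\tau\,|f|_p\,|g|_q .
$$

(b) Taking $f=e_x$ and $g=e_y$ shows that $A(x,y)=0$ whenever $p(x)q(y)=0$. On the supports of $p$ and $q$, let $B(x,y)=A(x,y)/\sqrt{p(x)q(y)}$. This matrix has spectral norm at most $\tau$ and rank at most $s$. By the Cauchy–Schwarz inequality,

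$$
\|A\|_1=\sum_{x,y}\sqrt{p(x)q(y)}\,|B(x,y)|\le\|B\|_{\mathrm F}\le\sqrt s\,\tau. \qquad∎
$$

## Appendix B. Proofs for Section III

### 1. Proof of Lemma 4

By orthonormality, $\sum_xp_t(x)\ell_t(x)=1$. Induction then shows that each $p_t$ is a distribution with $p_t(x)\ge1/(2|\mathcal X|)$.

The matrix with entries $\sqrt{p_t(x)}f_i(x)$, $i\le m$, has orthonormal columns, so its rows have norm at most one. Thus $p_t(x)\ell_t(x)\le1/m$, and

$$
\ell_t(x)\le\frac{2K}m=\frac1{2\eta}.
$$

Since $\eta\le1/4$, the number $z=\eta\ell_t(x)/(2(1-\eta))$ lies in $[0,1/3]$. Therefore

$$
\log\frac{p_{t+1}(x)}{p_t(x)}\ \ge\ \log(1-\eta)+\log(1+z)\ \ge\ \frac\eta{1-\eta}\Big(\frac5{12}\ell_t(x)-1\Big). \tag{4}
$$

The first inequality drops the uniform term from the update. The second uses $\log(1-\eta)\ge-\eta/(1-\eta)$ and $\log(1+z)\ge5z/6$.

Summed over $t<T$, the left side of (4) equals $\log(p_T(x)/p_0(x))\le\log K\le\eta T$. Hence

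$$
\frac5{12}\cdot\frac1T\sum_{t<T}\ell_t(x)-1\le1,
$$

as claimed. The argument for $\ell'_t$ is the same. ∎

### 2. Proof of Proposition 5

The rank bound and the $\hat\sigma$-boundedness of $A-\hat A$ hold by construction.

Fix $M$ of rank at most $r$, and put $E=A-M$ and $\tau=1.79\|E\|_\square$. By Fact 2, $E$ is $\tau$-bounded with some weights $(p^*,q^*)$. To bound $\hat\sigma$, we may assume that the algorithm does not stop at Step 1.

Consider iteration $t$. Let $F$ and $G$ be the matrices with columns $f_1,\dots,f_m$ and $g_1,\dots,g_m$, so that $F^{\mathsf T}AG=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. The $m\times m$ matrix $F^{\mathsf T}MG$ has rank at most $r$, so its null space contains orthonormal vectors $z_1,\dots,z_{r+1}$. For each of them,

$$
\sigma_m\le z_j^{\mathsf T}F^{\mathsf T}AGz_j=(Fz_j)^{\mathsf T}E\,(Gz_j)\le\frac\tau2\Big(|Fz_j|_{p^*}^2+|Gz_j|_{q^*}^2\Big). \tag{5}
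$$

Bessel's inequality gives $\sum_j(Fz_j)(x)^2\le m\,\ell_t(x)$ for every $x$, and likewise for $G$. Summing (5) over $j$ and using $\hat\sigma\le\sigma_m$, we obtain

$$
(r+1)\,\hat\sigma\le\frac{\tau m}2\Big(\sum_xp^*(x)\ell_t(x)+\sum_yq^*(y)\ell'_t(y)\Big).
$$

The weights $p^*,q^*$ do not depend on $t$. Averaging over $t$ and applying Lemma 4 therefore yields

$$
\hat\sigma\le\frac{2r+1}{r+1}\cdot\frac{24}5\,\tau\le9.6\,\tau\le18\|E\|_\square .
$$

By Lemma 3(a), the matrix $\hat A-M=E-(A-\hat A)$ is $(\tau+\hat\sigma)$-bounded, and $\tau+\hat\sigma\le20\|E\|_\square$. Its rank is at most $3r$. Since $20\sqrt3<35$, Lemma 3(b) gives (2). ∎

### 3. Proof of Corollary 6

By Proposition 5, the search stops at a rank parameter no larger than $r$. At that point $\hat A-M$ has rank at most $3r$. It is $(18+1.79)\zeta$-bounded by Fact 2 and Lemma 3(a), so Lemma 3(b) applies. ∎

## Appendix C. Proofs for Section IV

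### 1. Proof of Lemma 7

Let $\xi_i$ be independent uniform signs. We use the contraction inequality [18, Lemma 26.9]: for a bounded set $S$ of vectors and 1-Lipschitz functions $\phi_i$,

$$
\mathbb E\sup_{u\in S}\sum_i\xi_i\phi_i(u_i)\le\mathbb E\sup_{u\in S}\sum_i\xi_iu_i .
$$

With maxima taken over sign vectors $f$ and $g$,

$$
\begin{aligned}
\mathbb E\|A-\mathbb EA\|_\square
&\le2\,\mathbb E\max_{f,g}\sum_i\xi_iw_if(X_i)g(Y_i)\\
&=2\,\mathbb E\max_{f,g}\sum_i\xi_i\big(-w_i|f(X_i)-g(Y_i)|\big)\\
&\le2\,\mathbb E\max_{f,g}\sum_i\xi_iw_i\big(f(X_i)-g(Y_i)\big)\\
&=2\sum_x\mathbb E\Big|\sum_{i:X_i=x}\xi_iw_i\Big|+2\sum_y\mathbb E\Big|\sum_{i:Y_i=y}\xi_iw_i\Big| .
\end{aligned}
$$

The first line is symmetrization. The second uses $ab=1-|a-b|$ for signs $a,b$, together with $\mathbb E\sum_i\xi_iw_i=0$. The third is contraction, conditionally on the triples, with $\phi_i(u)=-\operatorname{sgn}(w_i)|u|$. Bounding each remaining first moment by the square root of the second moment completes the proof. ∎

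### 2. Proof of Proposition 8

Lemma 7 with $w_i=1/n$ gives $\mathbb E\|A-P\|_\square\le4\sqrt{K/n}$. Changing one sample changes $\|A-P\|_\square$ by at most $2/n$. By the bounded differences inequality, with probability at least $1-\delta$,

$$
\|A-P\|_\square\le\zeta:=\frac{4\sqrt K+\sqrt{2\log(1/\delta)}}{\sqrt n}.
$$

For any $M$ of rank at most $r$, inequalities (3) and (2) give

$$
\begin{aligned}
\|\hat P-P\|_1&\le2\|P-M\|_1+70\sqrt r\,\|A-M\|_\square\\
&\le72\sqrt r\,\|P-M\|_1+70\sqrt r\,\|A-P\|_\square .
\end{aligned}
$$

This proves the claims for known $r$, with $M=P$ when $P$ has rank at most $r$. For unknown $r$, use Corollary 6 with the above $\zeta$. ∎

### 3. Proof of Proposition 9

If $N$ is binomial with parameters $(n,\pi)$ and $\pi>0$, then

$$
\mathbb E\frac1{1+N}=\frac{1-(1-\pi)^{n+1}}{(n+1)\pi}\le\frac1{n\pi}. \tag{6}
$$

Let $\mathcal X'$ and $\mathcal Y'$ be the sets of symbols that occur at least $r$ times in the first $n$ samples. Each has at most $n$ elements. Let $A$ be the empirical distribution of the other $n$ samples, restricted to $\mathcal X'\times\mathcal Y'$ without renormalization. Apply Algorithm 1, extend $\hat A$ by zeros, and output $\mathcal N(\hat A)$. If either set is empty, take $\hat A=0$.

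Conditionally on the first $n$ samples, the mean of $A$ is the restriction of $P$, which has rank at most $r$. By (2) and Lemma 7, the conditional expectation of $\|\hat A-P\|_1$ is at most

$$
70\sum_{x\in\mathcal X'}\sqrt{rP_X(x)/n}+\sum_{x\notin\mathcal X'}P_X(x)
$$

plus the corresponding expression for $Y$. A symbol with probability $\pi$ and count $N$ thus contributes, in expectation,

$$
70\sqrt{r\pi/n}\;\mathbb P\{N\ge r\}+\pi\,\mathbb P\{N<r\}. \tag{7}
$$

If $n\pi\le r$, then $\mathbb P\{N\ge r\}\le n\pi/r$, and (7) is at most $71\pi$.

If $n\pi>r$, then (6) and Markov's inequality give $\mathbb P\{N<r\}\le r/(n\pi)$. Since $r/n\le\sqrt{r\pi/n}$ in this case, (7) is at most $71\sqrt{r\pi/n}$.

In both cases (7) is at most $71\min\{\pi,\sqrt{r\pi/n}\}$. Summing over symbols and using (3) proves the claim. ∎

### 4. Proof of Proposition 10

We first partition $\mathcal Y$ into sets $G_1,\dots,G_r$ with $\nu(G_j)\ge1/(2r)$. Let each symbol of mass at least $1/(2r)$ form its own group. Collect the others greedily, closing a group once its mass reaches $1/(2r)$. Every group has mass at most $1/r$, and less than $1/(2r)$ is left over, so there are at least $r$ groups. Merge any surplus into $G_r$.

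Let $\nu_j=\nu(\cdot\mid G_j)$ and $s=\lfloor r/2\rfloor$, and put

$$
\gamma_x=\frac1{8r}\min\Big\{\mu(x),\sqrt{r\mu(x)/n}\Big\}.
$$

For a sign array $\theta\in\{\pm1\}^{\mathcal X\times\{1,\dots,s\}}$, define

$$
P_\theta(x,y)=\mu(x)\nu(y)+\gamma_x\sum_{j=1}^s\theta_{x,j}\big(\nu_{2j-1}(y)-\nu_{2j}(y)\big).
$$

Each cell $\{x\}\times G_j$ has mass at least $\mu(x)/(2r)\ge4\gamma_x$ under $\mu\otimes\nu$. Hence $P_\theta$ is a distribution lying between $\frac34\mu\otimes\nu$ and $\frac54\mu\otimes\nu$. It is a mixture of $r$ product distributions with $Y$-components $\nu_1,\dots,\nu_r$.

Suppose $\theta$ and $\theta'$ differ only at $(x,j)$, where $\mu(x)>0$. Then

$$
\chi^2(P_\theta\|P_{\theta'})\le2\cdot\frac{(2\gamma_x)^2}{\frac34\cdot\mu(x)/(2r)}\le\frac1{3n}.
$$

The Kullback–Leibler divergence between the two laws of $n$ samples is therefore at most $1/3$. By Pinsker's inequality, their total variation distance is less than $1/2$.

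On the block $\{x\}\times(G_{2j-1}\cup G_{2j})$, the $\ell_1$ distance between $P_\theta$ and $P_{\theta'}$ is $4\gamma_x$. The expected error of any estimator on this block, averaged over the two alternatives, is thus at least $\frac12\cdot4\gamma_x\cdot\frac12=\gamma_x$.

The blocks are disjoint. Averaging over uniform $\theta$, as in Assouad's method, gives risk at least

$$
s\sum_x\gamma_x\ge\frac{\Psi_n(\mu)}{24}.
$$

Exchanging the roles of $X$ and $Y$ gives the bound $\Psi_n(\nu)/24$. The larger of the two bounds is at least their average. ∎

## Appendix D. Proof for Section V

### Proof of Proposition 12

Let $A=\frac1n\sum_te_{X_t}e_{Y_t}^{\mathsf T}$ and $M(x,y)=N(x)W(y|x)/n$. The matrix $M$ is random, but its rank is always at most $r$. For fixed sign vectors $f$ and $g$,

$$
n\,f^{\mathsf T}(A-M)g=\sum_{t=1}^nf(X_t)\Big(g(Y_t)-\sum_yW(y|X_t)g(y)\Big).
$$

Given the past and $X_t$, the $t$th term has mean zero and lies in an interval of length two. By the Azuma–Hoeffding inequality, the sum exceeds $u$ with probability at most $e^{-u^2/(2n)}$. A union bound over at most $4^K$ pairs $(f,g)$ shows that, with probability at least $1-\delta$,

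$$
\|A-M\|_\square\le\sqrt{\big(3K+2\log(1/\delta)\big)/n}.
$$

Set $\hat W(\cdot|x)=\mathcal N(\hat A(x,\cdot))$. For $N(x)>0$, applying (3) to $n\hat A(x,\cdot)/N(x)$ gives

$$
\frac{N(x)}n\big\|\hat W(\cdot|x)-W(\cdot|x)\big\|_1\le2\big\|\hat A(x,\cdot)-M(x,\cdot)\big\|_1 .
$$

Sum over $x$ and apply (2). ∎

## Appendix E. Proof for Section VI

### Proof of Proposition 14

Write a sample as $(X,Z,Y)$, where $Z$ is the middle coordinate and each of $X,Y$ takes $L=K^{(d-1)/2}$ values. We first learn a subspace that nearly contains the conditional distributions of $Z$, and then reduce to a matrix problem. Each step uses fresh samples, and the integer $n\ge L$ is chosen at the end.

*Step 1: Splitting frequent symbols.* Draw $L$ samples, and let $a(x)$ be one plus the number of them with $X=x$. Define $b(y)$ in the same way from another $L$ samples. Attach to each later sample the *context* $c=(X,I,Y,J)$, where $I$ and $J$ are drawn independently and uniformly from $\{1,\dots,a(X)\}$ and $\{1,\dots,b(Y)\}$.

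There are $4L^2$ contexts, with probabilities $\pi_c=P_{X,Y}(x,y)/(a(x)b(y))$. We ignore those of probability zero. By (6) and the independence of $a$ and $b$,

$$
\mathbb E\sum_c\pi_c^2\le\frac1{L^2}\sum_{x,y}\frac{P_{X,Y}(x,y)^2}{P_X(x)P_Y(y)}\le\frac r{L^2}. \tag{8}
$$

For the last inequality, the sum equals $\sum_i\sigma_i^2$ in the modal decomposition of $P_{X,Y}$ with its marginals as weights. At most $r$ of these $\sigma_i$ are nonzero, and all are at most one [5, Proposition 1].

*Step 2: Pairing samples.* Let $v_c\in\mathbb R^K$ be the distribution of $Z$ given the context $c$. The vectors $v_c$ span a space of dimension at most $r$.

Draw two independent batches, each of Poisson size with mean $n$. For each context that appears in both, let $Z_c$ and $Z_c'$ be the middle coordinates of its first occurrences. Let $H$ be the sum of $e_{Z_c}e_{Z'_c}^{\mathsf T}$ over these contexts.

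Conditionally on Step 1, different contexts contribute independently, and the mean of $H$ is

$$
M=\sum_c\lambda_c\,v_cv_c^{\mathsf T},\qquad\lambda_c=(1-e^{-n\pi_c})^2\le n^2\pi_c^2 .
$$

This matrix is positive semidefinite and has rank at most $r$. Lemma 7 bounds the conditional expectation of $\|H-M\|_\square$ by $4(K\sum_c\lambda_c)^{1/2}$. By (8) and Jensen's inequality,

$$
\mathbb E\|H-M\|_\square\le4n\sqrt{Kr}/L. \tag{9}
$$

*Step 3: The subspace.* Apply Algorithm 1 to $H$, and let $\mathcal U$ be the column space of $\hat H$, so that $\dim\mathcal U\le2r$. Let $\Delta_c$ be the $\ell_1$ distance from $v_c$ to $\mathcal U$. We claim that

$$
\sum_c\lambda_c\Delta_c^2\le60\,r\,\|H-M\|_\square . \tag{10}
$$

By Proposition 5, $M-\hat H$ is $\tau$-bounded with some weights $(p,q)$, where $\tau=20\|H-M\|_\square$. Let $\omega$ be the average of $p$, $q$, and the uniform distribution. Every $f$ in the Euclidean orthogonal complement $\mathcal U^\perp$ satisfies $f^{\mathsf T}\hat H=0$, and hence

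$$
f^{\mathsf T}Mf\le\tau|f|_p|f|_q\le3\tau|f|_\omega^2 .
$$

Choose an $L^2(\omega)$-orthonormal basis $(h_j)$ of $\mathcal U^\perp$ that diagonalizes the quadratic form $f^{\mathsf T}Mf$. At most $r$ diagonal values are nonzero, so $\sum_jh_j^{\mathsf T}Mh_j\le3r\tau$.

By duality, $\Delta_c$ is the maximum of $f^{\mathsf T}v_c$ over $f\in\mathcal U^\perp$ with $\|f\|_\infty\le1$. Such $f$ have $|f|_\omega\le1$, so $\Delta_c^2\le\sum_j(h_j^{\mathsf T}v_c)^2$. Multiplying by $\lambda_c$ and summing over $c$ proves (10).

Now let $D=\sum_c\pi_c\Delta_c$. If $n\pi_c\le1$, then $\pi_c\le2\sqrt{\lambda_c}/n$. Otherwise $\pi_c\Delta_c\le n\pi_c^2$, because $\Delta_c\le1$. The Cauchy–Schwarz inequality over the $4L^2$ contexts gives

$$
D\le\frac{4L}n\Big(\sum_c\lambda_c\Delta_c^2\Big)^{1/2}+n\sum_c\pi_c^2 .
$$

Taking expectations and using (8)–(10), we obtain

$$
\mathbb ED\le62\Big(\frac{r^{3/2}K^{d/2}}n\Big)^{1/2}+\frac{nr}{K^{d-1}} . \tag{11}
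$$

*Step 4: Projection.* The Kadec–Snobar theorem [19] states that every $s$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt s$. Hence there is a projection $\Pi$ onto $\mathcal U$ with $\|\Pi v\|_1\le\sqrt{2r}\,\|v\|_1$ for all $v$. This operator norm is the largest absolute column sum, so such a $\Pi$ can be found by linear programming.

Let $P'$ be obtained from $P$ by applying $\Pi$ in the middle coordinate. It is again a sum of $r$ product tensors. Since $\Pi$ fixes $\mathcal U$,

$$
\|P'-P\|_1=\sum_c\pi_c\|\Pi v_c-v_c\|_1\le(1+\sqrt{2r})\,D. \tag{12}
$$

*Step 5: The remaining matrix problem.* Draw $n$ more samples and form

$$
A=\frac1n\sum_{i=1}^n\big(e_{X_i}\otimes\Pi e_{Z_i}\big)\,e_{Y_i}^{\mathsf T},
$$

with rows indexed by $(x,z)$ and columns by $y$. Conditionally on the earlier steps, its mean is $P'$, which has rank at most $r$ as a matrix.

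For sign vectors $f$ and $g$, we have $f^{\mathsf T}Ag=\frac1n\sum_i\varphi_{X_i}(\Pi e_{Z_i})\,g(Y_i)$. Here $\varphi_x(u)=\sum_zf(x,z)u(z)$ lies in the unit ball of the dual of $(\mathcal U,\|\cdot\|_1)$. That ball contains a $\frac12$-net of size at most $5^{2r}$.

For fixed $g$, the quantity $f^{\mathsf T}(A-P')g$ is a sum over $x$ of linear functions of $\varphi_x$. Its maximum over the ball is therefore at most twice its maximum with every $\varphi_x$ in the net. This leaves at most $5^{2rL}2^L$ centered averages, each of $n$ independent variables bounded in magnitude by $\sqrt{2r}$. Hoeffding's maximal inequality gives

$$
\mathbb E\|A-P'\|_\square\le2\sqrt{2r}\,\sqrt{\frac{2\log(5^{2rL}2^L)}n}\le8r\sqrt{L/n}. \tag{13}
$$

Apply Algorithm 1 to $A$ and output $\hat P=\mathcal N(\hat A)$. By (2), (3), and (11)–(13),

$$
\mathbb E\|\hat P-P\|_1=O\bigg(\Big(\frac{r^{5/2}K^{d/2}}n\Big)^{1/2}+\frac{r^{3/2}\,n}{K^{d-1}}+\Big(\frac{r^3K^{(d-1)/2}}n\Big)^{1/2}\bigg).
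$$

Take $n=\lceil C_1r^{5/2}K^{d/2}/\epsilon^2\rceil$ with $C_1\ge1$. The first and third terms are at most $\epsilon/\sqrt{C_1}$, because $r\le K$. Since $d\ge3$, the second is at most

$$
\frac{2C_1r^4}{\epsilon^2\sqrt K}\le\frac{2C_1\epsilon}{\sqrt C}.
$$

To keep the sample size deterministic, output an arbitrary distribution if either Poisson size exceeds $2n$. By Chebyshev's inequality this adds at most $4/n$ to the expected error, and at most $7n$ samples are then used in all. Choosing first $C_1$ and then $C$ sufficiently large makes the expected error at most $\epsilon$. ∎
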